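\documentclass[twocolumn]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\res}{\mathbf{r}}
\newcommand{\J}{\mathcal{J}_{AE}}
\newcommand{\JR}{\mathcal{J}_{RAE}}
\newcommand{\R}{\mathcal{R}}

\title{Why Does Regularization Lower the Pre-Activations\\
of an Auto-Encoder? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized auto-encoders (AE) tend to learn sparse codes. The main theorem of
Arpit, Zhou, Ngo and Govindaraju gives a reason: once the bias gradient of the
regularizer passes a threshold, each gradient step lowers the mean
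pre-activation of a hidden unit. We prove this theorem with one application of
the triangle inequality. The proof uses no lemma, does not differentiate the
network, and does not examine the weight update. It holds for every
$1$-Lipschitz activation and every residual distribution. We also show that for
Gaussian residuals, the setting of the original theorem, the threshold can be
divided by $\sqrt{2\pi n}$ in dimension $n$, and by no more.
\end{abstract}

\section{Introduction}

A representation is sparse when each hidden unit responds to a small fraction
of the data. Sparse coding \citep{olshausen} asks for this through an explicit
penalty. Auto-Encoders (AE) often arrive at it under regularizers designed for
other purposes, and their hidden biases typically become large and negative on
the way \citep{konda}.

Our objective is to find the simplest reason for this drift. The closest work,
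and the source of the theorem we prove, is \citet{arpit}. Their Theorem~1 gives
a condition on the regularizer under which the mean pre-activation falls at
every iteration. Its proof rests on a lemma that computes the bias gradient of
the reconstruction loss and estimates it by the Cauchy--Schwarz and Jensen
inequalities. Later work studies dictionary recovery by AEs under generative
models \citep{rangamani,nguyen}, or derives a downward drift from the
randomness of the initial weights \citep{li,shvetsov}. These are different
statements, and we know of no other proof of the theorem.

We proceed in two parts. First, we observe that the \emph{square root} of the
reconstruction loss is a norm, so it is Lipschitz in each bias. The theorem
follows at once, with exactly its original constant, and we connect it to
sparsity. Second, we ask what is gained by assuming Gaussian residuals, and
find the best possible threshold in that case. The first part does not depend
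on the second.

\section{Auto-Encoders and the Encoding Bias}

An AE with weights $\W\in\mathbb{R}^{m\times n}$, encoding bias
$\mathbf{b}\in\mathbb{R}^m$ and activation $s_e$ assigns to an input
$\x\in\mathbb{R}^n$ the pre-activations $a_j=\W_j\x+b_j$ and the hidden values
$h_j=s_e(a_j)$. Here $\W_j$ is the $j^{th}$ row of $\W$. With linear decoding,
the residual and the reconstruction loss are
\begin{equation}
\res=\x-\sum_{k=1}^m h_k\W_k^T,\qquad \J=\E\|\res\|^2 .
\end{equation}
Expectations are over $\x$, and $\|\cdot\|$ is the Euclidean norm. Training is
gradient descent, with step size $\eta>0$, on
\begin{equation}
\JR=\J+\lambda\R(\W,\mathbf{b}),\qquad\lambda>0 .
\end{equation}
A superscript $t$ marks the value at iteration $t$. As in \citet{arpit}, the
gradients in the update are taken to exist.

\subsection{Part I: What pushes the pre-activations \emph{down}?}

\subsubsection{The assumptions and the main theorem}

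\citet{arpit} make one standing assumption. We state its two halves separately
because they play different roles.

\begin{assumption}\label{as_white}
The data satisfy $\E[\x]=\mathbf{0}$ and $\E[\x\x^T]=\mathbf{I}$.
\end{assumption}

\begin{assumption}\label{as_gauss}
At each iteration, the coordinates of $\res^t$ are independent
$\mathcal{N}(0,\sigma_r^2)$ variables.
\end{assumption}

Through their Lemma~1 they also require the derivative of $s_e$ to lie in
$[0,1]$. Some bound on the slope is necessary (Remark~\ref{rem_sharp}). We only
need $s_e$ to be $1$-Lipschitz, that is, $|s_e(a)-s_e(a')|\le|a-a'|$.

\begin{theorem}\label{th_main}
Let Assumption~\ref{as_white} hold and let $s_e$ be $1$-Lipschitz. Fix a unit
$j$ and an iteration $t\ge0$. \textbf{If}, at iteration $t$,
\begin{equation}\label{eq_cond}
\lambda\frac{\partial\R}{\partial b_j}>2\sqrt{\J}\,\|\W_j\|,
\end{equation}
\textbf{then} $\E[a_j^{t+1}]<\E[a_j^t]$ \textbf{and}
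$\var[a_j^{t+1}]=\|\W_j^{t+1}\|^2$.
\end{theorem}

Under Assumption~\ref{as_gauss} we have $\J=n\sigma_r^2$ at every iterate, so
\eqref{eq_cond} reads
\begin{equation}\label{eq_orig}
\lambda\frac{\partial\R}{\partial b_j}>2\sigma_r\sqrt{n}\,\|\W_j\| .
\end{equation}
This is the hypothesis of \citet[Theorem~1]{arpit}, and the conclusions are the
same. Applying Theorem~\ref{th_main} at each $t\ge0$ therefore gives their
theorem in full.

\paragraph{Interpretation:}
On centered data the mean pre-activation is the bias itself. Lowering $b_j$ by
$\varepsilon$ moves each reconstruction by at most $\varepsilon\|\W_j\|$, so the
root-mean-square error $\sqrt{\J}$ grows by at most that much. To first order,
its square grows by at most $2\sqrt{\J}\,\|\W_j\|\,\varepsilon$. Condition
\eqref{eq_cond} says that the regularizer saves more than this, so descent
lowers the bias. This is the whole argument, and the appendix writes it out.

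\subsubsection{When does a lower bias mean a \emph{sparser} unit?}

Call unit $j$ inactive when $h_j\le\delta_{\min}$, and suppose that
$s_e(a_{\min})\le\delta_{\min}$ for some real $a_{\min}$. Such a number exists
for ReLU when $\delta_{\min}\ge0$, and for Sigmoid and Softplus when
$\delta_{\min}>0$. Write $z_+=\max(z,0)$.

\begin{theorem}\label{th_sparse}
Let Assumption~\ref{as_white} hold and let $s_e$ be non-decreasing and
$1$-Lipschitz. \textbf{If} $\|\W_j^t\|\le c$ for all $t$, where $c>0$,
\textbf{then}
\begin{equation}\label{eq_p}
\Pr(h_j^t\le\delta_{\min})\ge
p_j^t:=\frac{(a_{\min}-b_j^t)_+^2}{c^2+(a_{\min}-b_j^t)_+^2},
\end{equation}
\textbf{and} $p_j^{t+1}\ge p_j^t$ \textbf{for} every $t$ at which
\eqref{eq_cond} holds.
\end{theorem}

This is an explicit form of the monotone lower bound in
\citet[Theorem~2]{arpit}. It applies to any window of iterations, and to all
$\lambda$ for which \eqref{eq_cond} holds on that window. The bound is positive
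only after the bias has passed $a_{\min}$, which monotonicity alone does not
ensure. A margin does: if the two sides of \eqref{eq_cond} differ by at least
$\gamma>0$ for all $t<T$, the proof of Theorem~\ref{th_main} gives
$b_j^T\le b_j^0-\eta\gamma T$.

\subsection{Part II: What does a Gaussian residual add?}

So far Assumption~\ref{as_gauss} has served only to evaluate $\J$. But a change
in $b_j$ moves the residual along the single direction $\W_j^T$, and an
isotropic residual has only a $1/n$ share of its energy in that direction.
Using this removes the dimension from the threshold.

\begin{theorem}\label{th_gauss}
Let Assumptions~\ref{as_white} and~\ref{as_gauss} hold and let $s_e$ be
non-decreasing and $1$-Lipschitz. \textbf{If}, at iteration $t$,
\begin{equation}\label{eq_sharp}
\lambda\frac{\partial\R}{\partial b_j}>\sqrt{2/\pi}\;\sigma_r\|\W_j\|,
\end{equation}
\textbf{then} both conclusions of Theorem~\ref{th_main} hold.
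\end{theorem}

The setting is that of the original theorem, while the threshold is smaller
than \eqref{eq_orig} by the factor $\sqrt{2\pi n}$. For $28\times28$ images this
factor is about $70$.

\begin{remark}\label{rem_sharp}
In every dimension $n$: a) the constant $2$ in \eqref{eq_cond} cannot be
lowered; b) the constant $\sqrt{2/\pi}$ in \eqref{eq_sharp} cannot be lowered,
even for ReLU; c) with no bound on the slope of $s_e$, the two assumptions and
\eqref{eq_orig} do not imply $\E[a_j^{t+1}]<\E[a_j^t]$.
\end{remark}

\section{Comparative Analysis and Observations}

The original proof is already elementary, and we keep its plan of showing that
the regularizer outweighs the reconstruction loss. Each of its two stages
becomes simpler.

\paragraph{1. The reconstruction gradient:}
\citet{arpit} differentiate under the expectation, apply the chain rule through
decoder and activation, separate the residual from the weights by
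Cauchy--Schwarz, and pass from $\E\|\res\|$ to $\E\|\res\|^2$ by Jensen's
inequality. One triangle inequality replaces these four steps, because we never
leave the norm in which the loss is defined. No formula for the gradient is
needed. In particular, the derivative of $s_e$ does not appear, and there is no
exchange of derivative and expectation to justify at the kink of ReLU.

\paragraph{2. The update:}
They expand the change in $a_j$ into four gradient terms and argue that the two
weight terms have mean zero. We use $\E[a_j]=b_j$, which is true at all
parameter values. The theorem thus remains valid if the weights are rescaled or
projected after each step.

\paragraph{Relation to known estimates:}
The estimates of \citet{arpit} use only the second moment of the residual, so
they too could be stated with $\sqrt{\J}$. What we offer in
Theorem~\ref{th_main} is the shorter route. Bounding the derivative of a loss by
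its square root is familiar in learning theory as self-bounding, where it is
derived from smoothness \citep{srebro}. Theorem~\ref{th_sparse} follows the idea
of \citet{arpit}, with Cantelli's classical inequality in place of Chebyshev's.
Remark~\ref{rem_sharp} uses the standard device of pairing ReLU units with
opposite weights \citep[see, e.g.,][]{shang}.

\section{Conclusion and Discussion}

We have shown that: a) the main theorem of \citet{arpit} follows from the
triangle inequality for the root-mean-square error (Theorem~\ref{th_main});
b) with bounded weights it yields an explicit non-decreasing lower bound on
sparsity (Theorem~\ref{th_sparse}); c) under the original assumptions the
optimal threshold is $\sqrt{2/\pi}\,\sigma_r\|\W_j\|$, whatever the dimension
(Theorem~\ref{th_gauss} and Remark~\ref{rem_sharp}).

Like the original, these are sufficient conditions for descent on the expected
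loss. Whether a particular de-noising, contractive or sparsity penalty meets
them throughout training is a separate question, which we have not addressed.

\onecolumn
\appendix
\setcounter{theorem}{0}
\setcounter{remark}{0}
\section{Supplementary Material}
\subsection{Proofs}

\begin{theorem}
Let Assumption~\ref{as_white} hold and let $s_e$ be $1$-Lipschitz. \textbf{If}
$\lambda\,\partial\R/\partial b_j>2\sqrt{\J}\,\|\W_j\|$ at iteration $t$,
\textbf{then} $\E[a_j^{t+1}]<\E[a_j^t]$ \textbf{and}
$\var[a_j^{t+1}]=\|\W_j^{t+1}\|^2$.
\end{theorem}

\begin{proof}
By Assumption~\ref{as_white}, $\E[a_j]=b_j$ and $\var[a_j]=\|\W_j\|^2$ at all
parameter values. Since $b_j^{t+1}=b_j^t-\eta\,\partial\JR/\partial b_j$, it
remains to show that $\partial\JR/\partial b_j>0$ at iteration $t$.

Lower $b_j$ by $\varepsilon\ge0$, keeping the other parameters fixed. Only $h_j$
changes, and by at most $\varepsilon$, so every residual moves by at most
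$\varepsilon\|\W_j\|$. The triangle inequality for the norm
$(\E\|\cdot\|^2)^{1/2}$ gives
\[
\J(b_j-\varepsilon)\le\Bigl(\sqrt{\J(b_j)}+\varepsilon\|\W_j\|\Bigr)^2 .
\]
The two sides agree at $\varepsilon=0$. Comparing their right derivatives there,
\[
-\frac{\partial\J}{\partial b_j}\le2\sqrt{\J}\,\|\W_j\|
<\lambda\frac{\partial\R}{\partial b_j}. \qedhere
\]
\end{proof}

\begin{theorem}
Let Assumption~\ref{as_white} hold and let $s_e$ be non-decreasing and
$1$-Lipschitz. \textbf{If} $\|\W_j^t\|\le c$ for all $t$, where $c>0$,
\textbf{then} \eqref{eq_p} holds, \textbf{and} $p_j^{t+1}\ge p_j^t$ \textbf{for}
every $t$ at which \eqref{eq_cond} holds.
\end{theorem}

\begin{proof}
Put $g=a_{\min}-b_j^t$ and $y=\W_j^t\x$, so that $\E[y]=0$ and $\E[y^2]\le c^2$.
If $g\le0$ then $p_j^t=0$ and \eqref{eq_p} is trivial. Let $g>0$. Since $s_e$ is
non-decreasing, $h_j^t>\delta_{\min}$ forces $y>g$. Markov's inequality, used as
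in the usual proof of Cantelli's inequality, gives
\[
\Pr(y>g)\le\frac{\E[(gy+c^2)^2]}{(g^2+c^2)^2}\le\frac{c^2}{g^2+c^2}=1-p_j^t .
\]
Finally, $p_j^t$ is a fixed non-increasing function of $b_j^t$, and
\eqref{eq_cond} gives $b_j^{t+1}<b_j^t$ by Theorem~\ref{th_main}.
\end{proof}

\begin{theorem}
Let Assumptions~\ref{as_white} and~\ref{as_gauss} hold and let $s_e$ be
non-decreasing and $1$-Lipschitz. \textbf{If}
$\lambda\,\partial\R/\partial b_j>\sqrt{2/\pi}\,\sigma_r\|\W_j\|$ at iteration
$t$, \textbf{then} both conclusions of Theorem~\ref{th_main} hold.
\end{theorem}

\begin{proof}
As in Theorem~\ref{th_main}, it suffices to show $\partial\JR/\partial b_j>0$.
At iteration $t$ the scalar $z=\W_j\res$ has law
$\mathcal{N}(0,\sigma_r^2\|\W_j\|^2)$, so
$\E[z_+]=\sigma_r\|\W_j\|/\sqrt{2\pi}$. Lowering $b_j$ by $\varepsilon>0$ lowers
$h_j$ by some $u=u(\x)\in[0,\varepsilon]$, and changes the loss on $\x$ by
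\[
\|\res+u\W_j^T\|^2-\|\res\|^2=2uz+u^2\|\W_j\|^2
\le2\varepsilon z_++\varepsilon^2\|\W_j\|^2 .
\]
Take expectations, divide by $\varepsilon$ and let $\varepsilon\to0$. This gives
$-\partial\J/\partial b_j\le\sqrt{2/\pi}\,\sigma_r\|\W_j\|
<\lambda\,\partial\R/\partial b_j$.
\end{proof}

\begin{remark}
In every dimension $n$: a) the constant in \eqref{eq_cond} is optimal; b) the
constant in \eqref{eq_sharp} is optimal, even for ReLU; c) condition
\eqref{eq_orig} is not sufficient if the slope of $s_e$ is unrestricted.
\end{remark}

\begin{proof}
Let $\x\sim\mathcal{N}(\mathbf{0},\mathbf{I})$ and write
$\theta=(\W,\mathbf{b})$. Given a starting point $\theta^0$ at which $\J$ is
differentiable, take
$\R(\theta)=-\lambda^{-1}\langle\nabla\J(\theta^0),\theta\rangle$. Then descent
stays at $\theta^0$, so $\E[a_1^t]$ is constant, while
$\lambda\,\partial\R/\partial b_1=-\partial\J/\partial b_1$. We choose $\theta^0$
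to make this quantity large. Let $\mathbf{e}_1,\dots,\mathbf{e}_n$ be the
standard basis.

For a), take $s_e(a)=a$, $m=n$ and $\W=\mathbf{I}$. Then $\res=-\mathbf{b}$ and
$\J=\|\mathbf{b}\|^2$. At $\mathbf{b}=-\mathbf{e}_1$ we get
$-\partial\J/\partial b_1=2=2\sqrt{\J}\,\|\W_1\|$, so \eqref{eq_cond} holds with
any constant smaller than $2$.

For b) and c), take $s_e(a)=La_+$ with $L>0$, and $m=2n$,
$\mathbf{b}=\mathbf{0}$. Let the rows of $\W$ be $\pm w\mathbf{e}_i^T$,
$1\le i\le n$, where $w=(2L)^{-1/2}$ and $\W_1=w\mathbf{e}_1^T$. Since
$a_+-(-a)_+=a$, the reconstruction is $Lw^2\x=\x/2$. Thus $\res=\x/2$, and
Assumption~\ref{as_gauss} holds with $\sigma_r=1/2$. Almost surely no
pre-activation is zero, and near $\theta^0$ the loss on $\x$ is Lipschitz in
$\theta$ with constant $O(1+\|\x\|^2)$. By dominated convergence $\J$ is
differentiable at $\theta^0$, and
\[
-\frac{\partial\J}{\partial b_1}
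=2\,\E\bigl[L\,\mathbf{1}(x_1>0)\,w\sigma_r x_1\bigr]
=L\sqrt{2/\pi}\;\sigma_r\|\W_1\|>0 .
\]
For $L=1$ this equals the threshold in \eqref{eq_sharp}, which proves b). For
$L>\sqrt{2\pi n}$ it exceeds the threshold in \eqref{eq_orig}, which proves c).
\end{proof}

\end{document}
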